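\documentclass[11pt,conference,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bT}{\mathbf{T}}

\begin{document}

\title{The Strong Converse Exponent for Foiling\\ an Eavesdropper with a Secret Key}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter and a receiver, with limited secret key and limited public communication, play a repeated zero-sum game against an eavesdropper who sees the message and all past source symbols and actions. Cuff found the largest expected payoff that they can secure, and Schieler and Cuff showed that it can also be secured with high probability. We determine how unlikely the eavesdropper can make any larger payoff.

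For an i.i.d.\ source and finite alphabets, with any payoff function and any rates, the max-min probability of reaching a target above Cuff's value decays exponentially. We give a single-letter exponent that bounds this probability at every blocklength and is asymptotically exact for every target below the largest feasible one. We also find the value of the game when the expected payoff is replaced by an exponential mean of any positive order. Cuff's formula is the limit as the order tends to zero. For lossless transmission of fair bits with Hamming payoff, the exponent is evaluated explicitly.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that two parts of a distributed system must coordinate while an opponent watches, and that they hold less secret key than their task calls for. On average they will miss their target. Does the opponent have any better assurance than that? Could the system gamble with its key and still hit the target half of the time? If not, how quickly do its chances vanish, and how should the opponent play? This paper answers these questions for memoryless sources and finite alphabets, when the opponent sees the whole past behavior of the system.

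The study of limited key began with Shannon \cite{shannon}, and Yamamoto \cite{yamamoto} judged a cipher by the distortion that it forces on an eavesdropper. Cuff \cite{cuff} made the eavesdropper a player in a repeated game who learns each source symbol and each action after one step. He characterized the best expected payoff $\Pi$ as a function of the key rate and the message rate, using the codes of channel synthesis \cite{synthesis}. Schieler and Cuff \cite{sc} gave a full proof, allowed the disclosure to be noisy, and showed that the same limit governs the payoffs that can be reached with probability tending to one. These converses are weak. They leave room for a scheme that exceeds $\Pi$ by a fixed margin with probability bounded away from zero. Related work treats the expected payoff in games with limited randomness \cite{gv,vg} and high probability guarantees under incomplete information \cite{dga}. The exponents for lossy ciphers found in \cite{wm,iw} concern an eavesdropper who guesses a whole block and is shown nothing of the past.

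A separate line of research asks how fast the probability of success decays beyond a coding limit. For channels this was settled by Arimoto \cite{arimoto} and by Dueck and K\"orner \cite{dk}. Limits that involve auxiliary variables and Markov chains have been harder. Oohama \cite{oohama} obtained exponential bounds by replacing a Markov chain with a penalty term. That idea was developed in \cite{tw} and applied to Wyner's common information in \cite{yt}. Takeuchi and Watanabe \cite{takeuchi} and Watanabe \cite{watanabe} then found exact exponents for source coding with side information, in which the penalty appears with weight one. A penalty of their kind appears here too. Our problem has a further difficulty, because success depends on the actions of an opponent who chooses a strategy after seeing the code and adapts during the block. The transmitter must speak before any of those actions are taken.

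Section~\ref{sec:main} states the exact exponent and shows that it is positive precisely above $\Pi$. To our knowledge no strong converse was previously available for this game. The converse, in Section~\ref{sec:converse}, exhibits the attack. The adversary keeps a weight for each key and plays so as to slow the growth of a power sum of the weights. The matching scheme, in Section~\ref{sec:ach}, has the two nodes privately guess the empirical statistics of the play to come. A correct guess costs only a polynomial factor in probability, and it lets the transmitter act as though it had watched the adversary. Section~\ref{sec:special} recovers Cuff's formula and works out the lossless case.

\section{Problem Statement}
\label{sec:problem}

The model is that of \cite{cuff}. The alphabets $\cX,\cY,\cZ$ are finite, and the source pmf $p_0$ is strictly positive (unused symbols are discarded). Logarithms are to base two, $|y|^+=\max(y,0)$, and $0^0=1$. We abbreviate $W=(X,Y)$ and $w=(x,y)$. For rates $R_0,R\ge0$ and blocklength $n$, put $N=\lfloor 2^{nR_0}\rfloor$ and $M=\lfloor 2^{nR}\rfloor$.
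\begin{itemize}
\item Source and key: $X^n$ is i.i.d.\ $\sim p_0$, and $K$ is uniform on $[N]$ and independent of $X^n$.
\item Encoder (Node A): a public message $J\in[M]$ is drawn from $p(j|x^n,k)$.
\item Decoder (Node B): at stage $i$, the action $Y_i$ is drawn from $p(y_i|j,k,w^{i-1},z^{i-1})$.
\item Adversary: at stage $i$, the action $Z_i$ is drawn from $p(z_i|j,w^{i-1},z^{i-1})$.
\item Payoff: $\bar\pi_n=\frac1n\sum_{i=1}^n\pi(X_i,Y_i,Z_i)$, where $\pi:\cX\times\cY\times\cZ\to\mathbb{R}^d$.
\end{itemize}
An encoder and a decoder together form a \emph{scheme}, and the adversary's kernels form a \emph{strategy}. The game of \cite{cuff} has $d=1$. Larger $d$ lets us impose several requirements at once, and inequalities between vectors are read coordinatewise. For $t\in\mathbb{R}^d$ and $s\in[0,\infty)^d$ we study
\begin{align*}
S_n(t)&=\sup_{\text{schemes}}\ \min_{\text{strategies}}\ \Pb(\bar\pi_n\ge t),\\
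\Lambda_n(s)&=\sup_{\text{schemes}}\ \min_{\text{strategies}}\ \frac1n\log\Ex\,2^{\,n s\cdot\bar\pi_n}.
\end{align*}
An expectation is affine in each of the adversary's conditional pmfs, so both minima are attained by deterministic strategies $z_i=z_i(j,w^{i-1})$.

For $d=1$, the main theorem of \cite{cuff} says that the supremum over $n$ of the max-min value of $\Ex\,\bar\pi_n$ is
\begin{equation}
\label{eq:cuff}
\Pi=\max\ \min_{z(u)}\ \Ex\,\pi(X,Y,z(U)),
\end{equation}
where the maximum is over finite random variables with $X\sim p_0$, $X-(U,V)-Y$, $I(W;V|U)\le R_0$ and $I(X;U,V)\le R$. For positive rates, \cite[Theorem 1]{sc} adds that $S_n(t)\to1$ when $t<\Pi$. Our proofs use (\ref{eq:cuff}) only as the definition of $\Pi$. We also write $t_{\max}=\min_z\max_w\pi(w,z)$. The adversary can rule out any payoff above $t_{\max}$ by repeating one action.

\section{Main Result}
\label{sec:main}

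Let $|\cU|=|\cX|$ and $|\cV|=|\cX||\cY|+1$. For a pmf $Q$ of $(U,V,X,Y,Z)$ and a parameter $\xi=(s,\rho,\lambda)\in[0,\infty)^d\times[0,1]^2$, define
\begin{align*}
c(Q)&=D(Q_X\|p_0)+I(X;Y|U,V)+I(W;Z|U),\\
F_\xi(Q)&=s\cdot\Ex\,\pi(W,Z)-c(Q)+\rho\big(R_0-I(W;V|U)\big)+\lambda\big(R-I(X;U,V)\big).
\end{align*}
Factor $Q=Q_U\,Q_{Z|U}\,Q_{VW|UZ}$, and set
\begin{align*}
\Theta(\xi)&=\max_{Q_U,\;Q_{VW|UZ}}\ \min_{Q_{Z|U}}\ F_\xi(Q),\\
\Lambda(s)&=\min_{\rho,\lambda\in[0,1]}\Theta(s,\rho,\lambda),\\
E(t)&=\sup_{s\ge0}\ \{s\cdot t-\Lambda(s)\}.
\end{align*}

\begin{theorem}
\label{thm:main}
The following hold for every $p_0$, $\pi$ and $R_0,R\ge0$.
\begin{enumerate}
\item[(a)] For every $s\ge0$, we have $\Lambda_n(s)\le\Lambda(s)$ for all $n$, and $\Lambda_n(s)\to\Lambda(s)$.
\item[(b)] For all $n$ and $t$, we have $S_n(t)\le2^{-nE(t)}$. If $t$ is not on the boundary of the convex set $\{E<\infty\}$, then
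\[
\lim_{n\to\infty}-\frac1n\log S_n(t)=E(t).
\]
For $d=1$ this covers every $t\ne t_{\max}$.
\end{enumerate}
Both limits are attained by decoders of the form $p(y^n|j,k)$. Enlarging $\cU$ and $\cV$ does not change $\Lambda$.
\end{theorem}

\begin{theorem}
\label{thm:threshold}
Let $d=1$. Then $\Lambda(s)/s\to\Pi$ as $s\downarrow0$, and $E(t)>0$ if and only if $t>\Pi$. If $R_0,R>0$, there is a constant $C>0$, depending only on $p_0,\pi,R_0,R$, such that
\[
s\Pi\le\Lambda(s)\le s\Pi+Cs^2
\qquad\text{and}\qquad
S_n(\Pi+\delta)\le2^{-n\delta^2/(4C)}
\]
for all $s\ge0$, $\delta>0$ and $n\ge1$.
\end{theorem}

Each restriction in (\ref{eq:cuff}) has turned into a price. The three terms of $c(Q)$ pay for an atypical source, for chance agreement between the source and Node B, and for chance correlation with the adversary's move. A missing bit of key costs $\rho$, and a missing bit of message costs $\lambda$. For positive rates, Theorem~\ref{thm:threshold} also shows that a system content to succeed with probability $\epsilon$ gains at most $\sqrt{4C\log(1/\epsilon)/n}$ over $\Pi$.

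The function $\Lambda$ has a second form, in the style of Arimoto's exponent \cite{arimoto}. A \emph{stage model} $\theta$ consists of a pmf $\nu$ on $\cV$ and, for each $v$, pmfs $\beta_v$ on $\cX$ and $\gamma_v$ on $\cY$. Given $\xi$ and a strictly positive pmf $r$ on $\cX$, put $\alpha=1/(1+\rho)$ and
\begin{gather*}
h_v(w)=\Big(\frac{\beta_v(x)}{r(x)}\Big)^{1-\lambda}\gamma_v(y),
\qquad
A(w)=\sum_v\nu(v)\,h_v(w)^{\alpha},\\
\Psi(\theta,z)=\sum_w p_0(x)\,2^{s\cdot\pi(w,z)}A(w)^{1+\rho},
\qquad
\omega(r)=\max_\theta\min_z\Psi(\theta,z),
\qquad
\Omega(\xi)=\inf_r\log\omega(r).
\end{gather*}
The vector $A$ is an average of vectors of dimension $|\cX||\cY|$. By Carath\'eodory's theorem, a larger $\cV$ does not increase $\omega(r)$.

\begin{theorem}
\label{thm:dual}
For every $s\ge0$,
\[
\Lambda(s)=\inf_{\rho,\lambda\in[0,1]}\{\rho R_0+\lambda R+\Omega(s,\rho,\lambda)\}.
\]
\end{theorem}

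\section{Converse}
\label{sec:converse}

We first construct a strategy whose performance is bounded in terms of $\Omega$. We then compare $\Omega$ with $\Theta$.

\begin{proposition}
\label{prop:attack}
For every scheme, every $\xi$ and every strictly positive pmf $r$, some deterministic strategy satisfies
\[
\Ex\,2^{\,ns\cdot\bar\pi_n}\le N^\rho M^\lambda\,\omega(r)^n .
\]
\end{proposition}

\begin{IEEEproof}
Imagine that the encoder is fed an i.i.d.\ source with pmf $r$, and let $P'$ be the resulting law of $(K,X^n,J)$. Put $\beta_{i,k}(x)=P'(X_i=x\,|\,j,k,x^{i-1})$, taking any pmf if the condition has probability zero. By the chain rule,
\begin{equation}
\label{eq:factor}
p(j|x^n,k)=P'(j|k)\prod_{i=1}^n\frac{\beta_{i,k}(x_i)}{r(x_i)} .
\end{equation}
Let $\gamma_{i,k}$ be the decoder's pmf $p(\cdot|j,k,w^{i-1},z^{i-1})$. Before stage $i$ the adversary knows $\beta_{i,k}$ and $\gamma_{i,k}$ for every $k$.

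\emph{The strategy.} The adversary maintains
\[
f_i(k)=P'(j|k)^{1-\lambda}\prod_{l=1}^i\Big(\frac{\beta_{l,k}(x_l)}{r(x_l)}\Big)^{1-\lambda}\gamma_{l,k}(y_l),
\qquad
\Phi_i=\Big(\sum_k f_i(k)^\alpha\Big)^{1+\rho}.
\]
If $\Phi_{i-1}>0$, let $\theta_i$ be the stage model indexed by $k\in[N]$ with $\nu(k)\propto f_{i-1}(k)^\alpha$ and with pmfs $\beta_{i,k},\gamma_{i,k}$. The adversary plays a minimizer $z_i$ of $\Psi(\theta_i,\cdot)$. For this model $\Phi_i=\Phi_{i-1}A(w_i)^{1+\rho}$, so
\begin{equation}
\label{eq:step}
\sum_{w_i}p_0(x_i)\,2^{s\cdot\pi(w_i,z_i)}\,\Phi_i\le\omega(r)\,\Phi_{i-1}.
\end{equation}
If $\Phi_{i-1}=0$, then $\Phi_i=0$ and any action satisfies (\ref{eq:step}).

\emph{Its performance.} Since $p(j|x^n,k)\le p(j|x^n,k)^{1-\lambda}$ and $\alpha\le1$, equation (\ref{eq:factor}) gives
\[
\Pb(j,w^n)=\frac{p_0^n(x^n)}N\sum_kp(j|x^n,k)\prod_{i=1}^n\gamma_{i,k}(y_i)
\le\frac{p_0^n(x^n)}N\sum_kf_n(k)
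\le\frac{p_0^n(x^n)}N\,\Phi_n .
\]
Multiply by $2^{ns\cdot\bar\pi_n}$, and sum over $w_n,\dots,w_1$ in turn using (\ref{eq:step}). Summing over $j$ then yields
\begin{align*}
\Ex\,2^{\,ns\cdot\bar\pi_n}
&\le\omega(r)^nN^\rho\sum_j\Big(\frac1N\sum_kP'(j|k)^{(1-\lambda)\alpha}\Big)^{1+\rho}\\
&\le\omega(r)^nN^\rho\sum_jP'(j)^{1-\lambda}
\ \le\ \omega(r)^nN^\rho M^\lambda .
\end{align*}
The last two steps are Jensen's inequality.
\end{IEEEproof}

Here and in the next section we use the identity
\begin{equation}
\label{eq:identity}
H(X)-I(X;U,V)+H(Y|U,V)+I(W;V|U)=H(W|U,Z)+c(Q)-D(Q_X\|p_0).
\end{equation}
Both sides equal $H(W|U)+I(X;Y|U,V)$.

\begin{lemma}
\label{lem:compare}
For every $\xi$, we have $\rho R_0+\lambda R+\Omega(\xi)\le\Theta(\xi)$.
\end{lemma}

\begin{IEEEproof}
\emph{Choice of $r$ and $U$.} Fix $\epsilon\in(0,1)$ and write $p_\theta=\sum_v\nu(v)\beta_v$. On the compact convex set of pmfs $r\ge\epsilon p_0$, consider the set-valued map
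\[
r\ \mapsto\ \epsilon p_0+(1-\epsilon)\,\mathrm{conv}\{p_\theta:\ \theta\text{ attains }\omega(r)\}.
\]
Stage models form a compact set and $\min_z\Psi$ is jointly continuous in $(r,\theta)$. The map therefore has a closed graph and nonempty convex values, and Kakutani's theorem gives a fixed point $r$. By Carath\'eodory's theorem there are a pmf $Q_U$ on $\cU$ and models $\theta_u=(\nu_u,\beta_{uv},\gamma_{uv})$, each attaining $\omega(r)$, such that
\[
r\ge(1-\epsilon)\bar p,\qquad\text{where }\bar p=\sum_uQ_U(u)\,p_{\theta_u}.
\]

\emph{Choice of $V$ and $W$.} Let $h_{uv}$ and $A_u$ belong to $\theta_u$. Note that $\Psi(\theta_u,z)>0$. Define $Q_{VW|UZ}$ as the product of
\[
Q(w|u,z)=\frac{p_0(x)\,2^{s\cdot\pi(w,z)}A_u(w)^{1+\rho}}{\Psi(\theta_u,z)}
\qquad\text{and}\qquad
Q(v|u,w)=\frac{\nu_u(v)\,h_{uv}(w)^\alpha}{A_u(w)} .
\]
The second factor is needed only where $A_u(w)>0$. Let $Q_{Z|U}$ be arbitrary. On the support of $Q$,
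\begin{align*}
\log\Psi(\theta_u,z)={}&s\cdot\pi(w,z)+\log p_0(x)-\log Q(w|u,z)+(1-\lambda)\log\frac{\beta_{uv}(x)}{r(x)}\\
&+\log\gamma_{uv}(y)-(1+\rho)\log\frac{Q(v|u,w)}{\nu_u(v)} .
\end{align*}
(When $\lambda=1$, all terms with the factor $1-\lambda$ are omitted.) The left side is at least $\log\omega(r)\ge\Omega(\xi)$. To average the right side, put
\[
D_\nu=\Ex\log\frac{Q(V|U)}{\nu_U(V)}\ge0,\qquad D_\beta=\Ex\log\frac{Q(X|U,V)}{\beta_{UV}(X)} .
\]
Then
\begin{align*}
\Ex\log p_0(X)&=-H(X)-D(Q_X\|p_0),\\
\Ex\log\frac{\beta_{UV}(X)}{r(X)}&=I(X;U,V)+D(Q_X\|r)-D_\beta,\\
\Ex\log\gamma_{UV}(Y)&\le-H(Y|U,V),\\
\Ex\log\frac{Q(V|U,W)}{\nu_U(V)}&=I(W;V|U)+D_\nu .
\end{align*}
Combining these with (\ref{eq:identity}), and using $1+\rho\ge1-\lambda$, we get
\[
\rho R_0+\lambda R+\Omega(\xi)\le F_\xi(Q)+(1-\lambda)\big[D(Q_X\|r)-D_\beta-D_\nu\big].
\]
The sum $D_\beta+D_\nu$ is the divergence of $Q_{UVX}$ from $Q_U(u)\nu_u(v)\beta_{uv}(x)$. By data processing it is at least $D(Q_X\|\bar p)\ge D(Q_X\|r)+\log(1-\epsilon)$. The last term of the display is thus at most $-\log(1-\epsilon)$. Minimize over $Q_{Z|U}$, bound the result using the definition of $\Theta(\xi)$, and let $\epsilon\to0$.
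\end{IEEEproof}

\section{Achievability}
\label{sec:ach}

One statement supplies the lower bounds for both parts of Theorem~\ref{thm:main}. In this statement and its proof, the alphabets $\cU$ and $\cV$ that define $\Lambda$ may be any finite sets.

\begin{proposition}
\label{prop:ach}
Let $\cS\subset[0,\infty)^d$ be nonempty, compact and convex. Let $t\in\mathbb{R}^d$ and $\epsilon>0$, and put $\Gamma=\min_{s\in\cS}\{\Lambda(s)-s\cdot t\}$. For all large $n$ there is a scheme, with a decoder of the form $p(y^n|j,k)$, such that against every strategy
\[
\Ex\,2^{\,n\min_{s\in\cS}s\cdot(\bar\pi_n-t)}\ge2^{\,n(\Gamma-7\epsilon)} .
\]
\end{proposition}

We split the stages into $L$ blocks of length $m$, with $L$ fixed and $m\to\infty$, and we assume that $n=Lm$. For other $n$, apply the construction with the same $M$ and $N$ to the first $L\lfloor n/L\rfloor$ stages. This changes the estimates below only by bounded factors.

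\subsection{The scheme}

A \emph{plan} is a list $\bT=(T_1,\dots,T_L)$ of types with denominator $m$ on $\cU\times\cV\times\cX\times\cY\times\cZ$. The number of plans is polynomial in $n$. A tuple of sequences, such as $(u^n,w^n)$, \emph{fits} $\bT$ if its joint type in each block $\ell$ is the corresponding marginal of $T_\ell$. A bar over a function of a pmf denotes its average over $T_1,\dots,T_L$, and
\[
a=\bar I(W;V|U),\qquad b=\bar I(X;U,V)
\]
are the key rate and the message rate that the plan calls for. We use the standard estimates for type classes \cite[Chapter 2]{ck}. Their $o(n)$ terms are uniform over plans and sequences.

The codebook has the two layers used in \cite{cuff,sc}. We arrange for the first layer in block $\ell$ to depend on the plan only through the $U$-marginal of $T_\ell$.

\begin{lemma}
\label{lem:code}
Fix $L$ and $\epsilon>0$. For all large $m$ there are a scheme with decoder $p(y^n|j,k)$ and words $u(j,\ell,\tau)\in\cU^m$ of type $\tau$, one for each message $j$, block $\ell$ and type $\tau$ on $\cU$, with the following property. Let $u^n(j,\bT)$ be the concatenation of the words $u(j,\ell,(T_\ell)_U)$. Whenever $(u^n(j,\bT),w^n)$ fits $\bT$,
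\[
\Pb(J=j,W^n=w^n)\ge\frac1M\,2^{-n[\bar H(W|U,Z)+\bar c+|a-R_0|^++|b-R|^++4\epsilon]} .
\]
\end{lemma}

\begin{IEEEproof}
\emph{Codebook.} Draw the words $u(j,\ell,\tau)$ independently and uniformly from their type classes. For each plan let $N'=\lceil2^{n(|a-R_0|^++\epsilon)}\rceil$, and call $\kappa\in[N]\times[N']$ an extended key. Independently for each $(j,\kappa,\bT)$, draw $v^n(j,\kappa,\bT)$ uniformly among the sequences that fit $\bT$ together with $u^n(j,\bT)$. We claim that some codebook has the following two properties, where $u^n=u^n(j,\bT)$ and $v^n=v^n(j,\kappa,\bT)$.
\begin{enumerate}
\item[(i)] For each $(\bT,\kappa,x^n)$, at most $2^{n(|R-b|^++\epsilon)}$ messages $j$ make $(u^n,v^n,x^n)$ fit $\bT$.
\item[(ii)] For each $(\bT,j,w^n)$ such that $(u^n,w^n)$ fits $\bT$, a fraction at least $2^{-n(a+\epsilon)}$ of the extended keys make $(u^n,v^n,w^n)$ fit $\bT$.
\end{enumerate}
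The count in (i) is binomial with mean at most $2^{n(R-b)+o(n)}$. Given the first layer, the count in (ii) is binomial with $NN'$ trials and success probability $2^{-na+o(n)}$, so its mean is at least $2^{n\epsilon-o(n)}$. A binomial variable $B$ satisfies $\Pb(B\ge y)\le2^{-y}$ for $y\ge6\,\Ex B$, and $\Pb(B\le\Ex B/2)\le e^{-\Ex B/8}$. Each requirement therefore fails with doubly exponentially small probability. There are only exponentially many requirements, which proves the claim.

\emph{Operation.} Each node, privately and independently of the other, draws a uniform plan and then a uniform $k'\in[N']$. It uses that plan and the extended key $(K,k')$. Node A sends a uniform choice among the messages for which $(u^n,v^n,X^n)$ fits its plan, or sends $1$ if there is none. Node B draws $Y^n$ uniformly among the sequences for which $(u^n,v^n,Y^n)$ fits its plan.

\emph{Analysis.} Fix $(j,\bT,w^n)$ as in the statement. With probability $2^{-o(n)}/N'$, both nodes draw $\bT$ and the same $k'$. Given this event, their extended key is uniform and independent of $X^n$. The source equals $x^n$ with probability $2^{-n[\bar H(X)+\bar D]}$, where $\bar D$ is the average of $D((T_\ell)_X\|p_0)$. The extended key is one of those counted in (ii) with probability at least $2^{-n(a+\epsilon)}$. Node A then sends $j$ with probability at least $2^{-n(|R-b|^++\epsilon)}$, by (i). Finally, Node B produces $y^n$ with probability at least $2^{-n\bar H(Y|U,V)}$. Hence
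\[
-\frac1n\log\Pb(j,w^n)\le\bar H(X)+\bar D+a+\bar H(Y|U,V)+|a-R_0|^++|R-b|^++3\epsilon+o(1).
\]
Substitute $|R-b|^+=R-b+|b-R|^+$ and apply (\ref{eq:identity}) to each $T_\ell$.
\end{IEEEproof}

\subsection{Finding a plan that succeeds}

It remains to show that, for every strategy and message, some plan accounts for enough favorable outcomes. We build it block by block while adjusting $\xi$. This step is an approachability argument in the sense of Blackwell \cite{blackwell}, carried out as in \cite{abh} with the gradient rule of Zinkevich \cite{zinkevich}.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:ach}]
Let $\Xi=\cS\times[0,1]^2$ and
\[
\phi(Q)=\big(\Ex\,\pi-t,\ R_0-I(W;V|U),\ R-I(X;U,V)\big),
\]
so that $F_\xi(Q)-s\cdot t=\xi\cdot\phi(Q)-c(Q)$. For each $\xi\in\Xi$, fix a maximizer $(Q_U^\xi,Q^\xi_{VW|UZ})$ in $\Theta(\xi)$. Whichever $Q_{Z|U}$ completes it to a pmf $Q$,
\begin{equation}
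\label{eq:safe}
\xi\cdot\phi(Q)-c(Q)\ge\Gamma .
\end{equation}
Choose $L$ so that $(\mathrm{diam}\,\Xi)^2+\max_Q\|\phi(Q)\|^2\le2\epsilon\sqrt L$ in the Euclidean norm. Take the scheme of Lemma~\ref{lem:code}, and fix a deterministic strategy and a message $j$.

\emph{An auxiliary experiment.} The following experiment is used only to count sequences. Start from any $\xi_1\in\Xi$. In block $\ell$, round $Q_U^{\xi_\ell}$ by a fixed rule to a type $\tau_\ell$ within $\ell_1$-distance $|\cU|/m$, and let the symbols $u_i$ be those of $u(j,\ell,\tau_\ell)$. At each stage of the block, set $z_i=z_i(j,w^{i-1})$ and draw $(v_i,w_i)$ from $Q^{\xi_\ell}(\cdot|u_i,z_i)$. Let $T_\ell$ be the joint type of the five sequences in the block, and let $\xi_{\ell+1}$ be the Euclidean projection of $\xi_\ell-\phi(T_\ell)/\sqrt L$ onto $\Xi$.

Call block $\ell$ \emph{good} if $\xi_\ell\cdot\phi(T_\ell)-c(T_\ell)\ge\Gamma-\epsilon$. Given the earlier blocks, each difference
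\[
T_\ell(u,v,w,z)-T_\ell(u,z)\,Q^{\xi_\ell}(v,w|u,z)
\]
is an average of $m$ martingale differences bounded by one, so its second moment is at most $1/m$. With conditional probability at least $1/2$, therefore, $T_\ell$ is within $\ell_1$-distance $3|\cU||\cV||\cX||\cY||\cZ|/\sqrt m$ of $Q^{\xi_\ell}_U\,(T_\ell)_{Z|U}\,Q^{\xi_\ell}_{VW|UZ}$. That pmf satisfies (\ref{eq:safe}), and $\xi\cdot\phi(Q)-c(Q)$ is uniformly continuous in $(\xi,Q)$. So for all $m$ beyond a threshold that depends on neither $j$ nor the strategy, all blocks are good with probability at least $2^{-L}$.

\emph{Counting.} The plan $(T_1,\dots,T_L)$ determines every $\xi_\ell$, and hence determines whether all blocks are good. As there are polynomially many plans, some plan $\bT$ with all blocks good occurs with probability at least $2^{-o(n)}$. Let $\mathcal B$ be the set of sequences $w^n$ that can occur together with $\bT$. For these sequences $u^n=u^n(j,\bT)$, and $(u^n,w^n,z^n)$ fits $\bT$. Summing over $v^n$, the probability that the experiment produces $\bT$ and a given $w^n\in\mathcal B$ is at most
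\[
\prod_{\ell=1}^L\ \prod_{i\in\text{block }\ell}Q^{\xi_\ell}(w_i|u_i,z_i)\le2^{-n\bar H(W|U,Z)} .
\]
It follows that
\begin{equation}
\label{eq:count}
|\mathcal B|\ge2^{\,n\bar H(W|U,Z)-o(n)} .
\end{equation}

\emph{The value of the plan.} Projection onto $\Xi$ does not increase the distance to any $\xi\in\Xi$, so
\[
\|\xi_{\ell+1}-\xi\|^2\le\|\xi_\ell-\xi\|^2-\frac2{\sqrt L}(\xi_\ell-\xi)\cdot\phi(T_\ell)+\frac1L\|\phi(T_\ell)\|^2 .
\]
Summing over $\ell$ gives $\frac1L\sum_\ell(\xi_\ell-\xi)\cdot\phi(T_\ell)\le\epsilon$. Since all blocks are good, $\min_{\xi\in\Xi}\xi\cdot\bar\phi-\bar c\ge\Gamma-2\epsilon$. For the payoff $\bar\pi_n$ produced by $j$ and any $w^n\in\mathcal B$, this reads
\begin{equation}
\label{eq:value}
\min_{s\in\cS}s\cdot(\bar\pi_n-t)-|a-R_0|^+-|b-R|^+-\bar c\ \ge\ \Gamma-2\epsilon .
\end{equation}

Now return to the actual game. Lemma~\ref{lem:code}, (\ref{eq:count}) and (\ref{eq:value}) give
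\[
\sum_{w^n\in\mathcal B}\Pb(j,w^n)\,2^{\,n\min_{s\in\cS}s\cdot(\bar\pi_n-t)}\ge\frac1M\,2^{\,n(\Gamma-6\epsilon)-o(n)},
\]
uniformly in $j$ and in the strategy. Sum over the $M$ messages.
\end{IEEEproof}

\subsection{Matching the bounds}

\begin{IEEEproof}[Proof of Theorems~\ref{thm:main} and \ref{thm:dual}]
Let $\Lambda^*(s)$ be the infimum in Theorem~\ref{thm:dual}. Proposition~\ref{prop:attack}, Lemma~\ref{lem:compare} and Proposition~\ref{prop:ach} with $\cS=\{s\}$ and $t=0$ give, in that order,
\[
\sup_n\Lambda_n(s)\le\Lambda^*(s)\le\Lambda(s)\le\liminf_n\Lambda_n(s).
\]
This proves part (a) and Theorem~\ref{thm:dual}. The chain remains valid for larger $\cU$ and $\cV$, so these give the same $\Lambda$. Markov's inequality yields $S_n(t)\le2^{-n(s\cdot t-\Lambda(s))}$ for each $s\ge0$, and hence $S_n(t)\le2^{-nE(t)}$. In particular the limit in (b) holds when $E(t)=\infty$.

Let $t$ be interior to $\{E<\infty\}$, and take $\delta>0$ so small that $t'=t+(\delta,\dots,\delta)$ is also interior. Choose $s_{\max}$ with $s_{\max}\delta>E(t')+7\epsilon$, and apply Proposition~\ref{prop:ach} to $t'$ and $\cS=[0,s_{\max}]^d$. Here $\Gamma\ge-E(t')$. The quantity $\min_{s\in\cS}s\cdot(\bar\pi_n-t')$ is never positive, and it is at most $-s_{\max}\delta$ unless $\bar\pi_n\ge t$. Against every strategy, then,
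\[
\Pb(\bar\pi_n\ge t)\ge2^{-n(E(t')+7\epsilon)}-2^{-ns_{\max}\delta}.
\]
Thus $\limsup_n-\frac1n\log S_n(t)\le E(t')+7\epsilon$. The convex function $E$ is continuous at $t$, so letting $\epsilon,\delta\to0$ gives the limit.

Finally let $d=1$. Taking $\rho=\lambda=0$ and a constant $Z$ shows that $\Lambda(s)\le st_{\max}$, so $E(t)=\infty$ for $t>t_{\max}$. A decoder that plays uniformly at random shows that $S_n(t_{\max})\ge(\min_xp_0(x)/|\cY|)^n$, so $E(t)<\infty$ for $t\le t_{\max}$. The only boundary point is therefore $t_{\max}$.
\end{IEEEproof}

\section{Special Cases}
\label{sec:special}

\subsection{Average payoff}

Cuff's formula describes the behavior of $\Lambda$ near $s=0$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:threshold}]
\emph{Lower bound.} Enlarge $\cU$ and $\cV$ if necessary, and use an optimal distribution from (\ref{eq:cuff}) as $Q_U$ and as a kernel $Q_{VW|UZ}$ that ignores $z$. Then $c(Q)=0$ and $F_\xi(Q)\ge s\Pi$ for every $Q_{Z|U}$. Hence $\Lambda(s)\ge s\Pi$. Since $\Lambda(0)=0$, we get $E(t)=0$ for $t\le\Pi$.

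\emph{A bound on $\Psi$.} Given a stage model $\theta$, let $(V,X,Y)\sim\nu(v)\beta_v(x)\gamma_v(y)$, let $q$ be the pmf of $W$, and define
\[
\imath_0=\log\frac{\beta_V(X)\gamma_V(Y)}{q(W)},\qquad\imath_1=\log\frac{\beta_V(X)}{p_0(X)} .
\]
Suppose that $\lambda<1$. If $q(w)=0$, then $A(w)=0$. Otherwise $A(w)=\Ex[2^{-\imath_0}h_V(w)^\alpha\,|\,W=w]$, and Jensen's inequality gives $A(w)^{1+\rho}\le\Ex[2^{-(1+\rho)\imath_0}h_V(w)\,|\,W=w]$. Also
\[
p_0(X)\,h_V(W)=q(W)\,2^{\imath_0-\lambda\imath_1}\big(p_0(X)/r(X)\big)^{1-\lambda}.
\]
Therefore
\begin{equation}
\label{eq:jensen}
\Psi(\theta,z)\le\Ex\Big[2^{s\pi(W,z)-\rho\imath_0-\lambda\imath_1}\big(p_0(X)/r(X)\big)^{1-\lambda}\Big].
\end{equation}

\emph{Multipliers.} Let $\mathcal C$ be the convex hull of the compact set of points
\[
\big(p_\theta,\ \Ex\,\imath_0,\ \Ex\,\imath_1,\ \min_z\Ex\,\pi(W,z)\big)
\]
as $\theta$ varies. Let $G(p,a,b)$ be the largest $g$ such that $(p,a',b',g)\in\mathcal C$ for some $a'\le a$ and $b'\le b$, or $-\infty$ if there is none. This function is concave, upper semicontinuous, and nondecreasing in $a$ and $b$. Models with constant $V$ show that it is finite when $a\ge0$ and $b\ge D(p\|p_0)$. Moreover $G(p_0,R_0,R)\le\Pi$, because the index of a mixture of models can serve as $U$ in (\ref{eq:cuff}).

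Such a function is the infimum of its affine majorants, and it has a supergradient at each relative interior point of its domain \cite[Theorems 12.1 and 23.4]{rockafellar}. So for each $\eta>0$ there are $\mu\in\mathbb{R}^{\cX}$ and $\rho_0,\lambda_0\ge0$ with
\[
G(p,a,b)\le\Pi+\eta+\mu\cdot(p-p_0)+\rho_0(a-R_0)+\lambda_0(b-R).
\]
If $R_0,R>0$, we may take $\eta=0$. By adding a constant to $\mu$ we arrange that $\mu\cdot p_0=0$. For any $\theta$, let $z$ minimize $\Ex\,\pi(W,z)$ and put $\zeta=\pi(W,z)-\rho_0\imath_0-\lambda_0\imath_1-\mu(X)$. Then
\[
\Ex\,\zeta\le\Pi+\eta-\rho_0R_0-\lambda_0R .
\]

\emph{Expansion.} We have $\Ex\,2^{-\imath_0}\le1$, $\Ex\,2^{\imath_0}\le\Ex[1/q(W)]\le|\cX||\cY|$, $\Ex\,2^{-\imath_1}\le1$ and $2^{\imath_1}\le1/\min_xp_0(x)$. Hence $\Ex\,2^{2s_0|\zeta|}$ is bounded uniformly in $\theta$ for some $s_0>0$. From $2^y\le1+y\ln2+y^22^{|y|}$ it follows that $\log\Ex\,2^{s\zeta}\le s\,\Ex\,\zeta+O(s^2)$ for $s\le s_0$, uniformly in $\theta$.

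For small $s$, take $\rho=s\rho_0\le1$, $\lambda=s\lambda_0\le1/2$ and $r(x)=p_0(x)2^{s\mu(x)/(1-\lambda)}/\chi$. The normalizing constant satisfies $\log\chi=O(s^2)$ because $\mu\cdot p_0=0$. Now (\ref{eq:jensen}) reads $\Psi(\theta,z)\le\chi^{1-\lambda}\,\Ex\,2^{s\zeta}$, and Theorem~\ref{thm:dual} gives
\[
\Lambda(s)\le s(\Pi+\eta)+C_\eta s^2
\]
for some $C_\eta>0$. Since $\Lambda(s)\le st_{\max}$, we can enlarge $C_\eta$ so that this holds for all $s\ge0$. Consequently $\Lambda(s)/s\to\Pi$, and $E(t)\ge(t-\Pi-\eta)^2/(4C_\eta)$ for $t>\Pi+\eta$. The remaining claims follow from the case $\eta=0$ and Theorem~\ref{thm:main}(b).
\end{IEEEproof}

\subsection{Lossless}

Let $\cY=\cX$, and let $\pi(x,z)$ be a scalar distortion for the adversary. Write $S_n^{=}(t)$ for the max-min probability of the event that $Y^n=X^n$ and $\bar\pi_n\ge t$. The exponent now has a formula without auxiliary variables.

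\begin{corollary}
\label{cor:lossless}
For $t<t_{\max}$, the limit $E^=(t)$ of $-\frac1n\log S_n^=(t)$ exists and equals
\[
\sup_{\substack{s,\rho,\lambda\ge0\\ \rho+\lambda\le1}}
\Big\{st-\rho R_0-\lambda R-\log\inf_r\max_q\min_z\sum_x\frac{p_0(x)\,q(x)^{1+\rho}}{r(x)^{1-\lambda}}\,2^{s\pi(x,z)}\Big\},
\]
where $q$ and $r$ are pmfs on $\cX$ and $r$ is strictly positive.
\end{corollary}

\begin{IEEEproof}
Apply Theorem~\ref{thm:main} to the payoff $(-\mathbf 1\{x\ne y\},\pi(x,z))$. It gives $S_n^=(t)\le2^{-nE(0,t)}$. The point $(0,t)$ is on the boundary, so the reverse bound needs an argument.

Uniform play shows that $E(0,t_{\max})<\infty$. Since $E$ is nondecreasing, $(-\delta,t)$ is an interior point for $\delta\in(0,1/2)$. Take schemes with decoders $p(y^n|j,k)$ that attain $E(-\delta,t)\le E(0,t)$. Replace the output by a uniform point in the Hamming ball of radius $n\delta$ around it. Given a strategy $z_i(j,x^{i-1},y^{i-1})$ against the new scheme, play $z_i(j,x^{i-1},x^{i-1})$ against the old one. If the old scheme reaches $(-\delta,t)$ and the new output equals $X^n$, then the new scheme succeeds. The ball has at most $2^{n(h_2(\delta)+\delta\log|\cX|)}$ points, where $h_2$ is the binary entropy. Letting $\delta\to0$ shows that the exponent is $E(0,t)$.

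We evaluate it by Theorem~\ref{thm:dual}. As the first coordinate of $s$ tends to infinity with $r$ fixed, $\Psi$ decreases, uniformly in $\theta$, to the sum of its terms with $x=y$. Put $\bar\beta_v=((1-\lambda)\beta_v+\gamma_v)/(2-\lambda)$ and $q=\sum_v\nu(v)\bar\beta_v$. The inequality of arithmetic and geometric means gives $\beta_v(x)^{1-\lambda}\gamma_v(x)\le\bar\beta_v(x)^{2-\lambda}$. For any $e>0$ we have $\sum_v\nu(v)\bar\beta_v(x)^e\le q(x)^{\min(1,e)}$. Hence
\[
A(x,x)^{1+\rho}\le r(x)^{\lambda-1}\,q(x)^{\min(1+\rho,\,2-\lambda)} .
\]
Equality is attainable for every $q$. If $\rho+\lambda\le1$, take $\nu=q$ and let $\beta_v=\gamma_v$ be the point mass at $v$. Otherwise take $\beta_v=\gamma_v=q$. Raising $\rho$ beyond $1-\lambda$ leaves the last display unchanged and cannot decrease $\rho R_0$, so we may require $\rho+\lambda\le1$.
\end{IEEEproof}

\begin{corollary}
\label{cor:bits}
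Let the source be fair bits, with $\cZ=\{0,1\}$ and $\pi(x,z)=\mathbf 1\{x\ne z\}$. For $0<t<1$,
\[
E^=(t)=\min_{t\le\sigma\le\min(1,2t)}\Big\{\sigma\big(1-h_2(t/\sigma)\big)+\max(0,\ \sigma-R_0,\ 1-R)\Big\}.
\]
In particular, for $R\ge1$ and $0<R_0\le1$,
\[
E^=(t)=\begin{cases}
0,&0<t\le R_0/2,\\
R_0\big(1-h_2(t/R_0)\big),&R_0/2\le t\le3R_0/4,\\
t\log3-R_0,&3R_0/4\le t\le3/4,\\
2-h_2(t)-R_0,&3/4\le t<1 .
\end{cases}
\]
\end{corollary}

\begin{IEEEproof}
Put $\psi(s)=\log\frac{1+2^s}2$. We claim that the inf-max-min in Corollary~\ref{cor:lossless} equals $2^{-\lambda}\max(1,2^{\psi(s)-\rho})$. For uniform $r$, the max-min is the maximum of the convex function $2^{-\lambda}[y^{1+\rho}+2^s(1-y)^{1+\rho}]$ over $y\in[1/2,1]$, and the endpoints give the claimed value. No other $r$ gives less. Indeed, a point mass $q$ at a symbol with $r(x)\le1/2$ yields at least $2^{-\lambda}$. The choice $q\propto r^{(1-\lambda)\alpha}$ yields at least $2^{\psi(s)-\rho-\lambda}$, since $\sum_xr(x)^{(1-\lambda)\alpha}\le2^{1-(1-\lambda)\alpha}$.

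Write $|\psi(s)-\rho|^+=\max_{\sigma\in[0,1]}\sigma(\psi(s)-\rho)$. The objective is concave in $(s,\rho,\lambda)$ and affine in $\sigma$, so the minimax theorem gives
\[
E^=(t)=\min_{\sigma\in[0,1]}\Big\{\sup_{s\ge0}\,[st-\sigma\psi(s)]+\max(0,\ \sigma-R_0,\ 1-R)\Big\}.
\]
The inner supremum is infinite for $\sigma<t$, equals $\sigma(1-h_2(t/\sigma))$ for $t\le\sigma\le2t$, and vanishes for $\sigma\ge2t$. This proves the first formula. On $(t,2t]$ the derivative of this term is $1+\log(1-t/\sigma)$. It is increasing, and it equals $-1$ at $\sigma=4t/3$ and $0$ at $\sigma=2t$. The minimizers in the four cases are therefore $2t$, $R_0$, $4t/3$ and $1$.
\end{IEEEproof}

One may read $\sigma$ as the fraction of the bits that are hidden. For targets just above $R_0/2$, the system hides only as many bits as it has key for and hopes that the adversary guesses badly. Beyond $3R_0/4$ it does better to hide more bits and to let Node B guess the missing part of the pad.

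\subsection{No interaction}

Separate requirements on the receiver and on the adversary correspond to the payoff $(\pi_1(x,y),\pi_2(x,z))$, and Theorem~\ref{thm:main} with $d=2$ applies to the event that both are met.

As a check, suppose that only the receiver matters, so that $\pi=\pi(x,y)$ is scalar. Taking $U=Y$, a constant $V$ and a kernel that ignores $z$ bounds $\Theta$ from below. Taking $\rho=0$ and using $I(X;Y|U,V)+\lambda I(X;U,V)\ge\lambda I(X;Y)$ bounds it from above. Together these give
\[
\Lambda(s)=\min_{\lambda\in[0,1]}\max_{Q_{XY}}\big\{s\,\Ex\,\pi-D(Q_X\|p_0)+\lambda(R-I(X;Y))\big\}.
\]
The expression in braces is concave in $Q_{XY}$. By the minimax theorem, $E(t)$ is the minimum of $D(Q_X\|p_0)+|I(X;Y)-R|^+$ subject to $\Ex\,\pi\ge t$. This is the classical strong converse exponent of lossy source coding \cite{ck}.

\section{Summary}
\label{sec:summary}

For memoryless sources and finite alphabets, an adversary who sees the past can enforce Cuff's value with exponentially high probability, up to any fixed margin. The best exponent has a single-letter formula, in which the constraints of Cuff's theorem reappear as prices. The adversary attains it by reweighting the possible keys after each stage. The system attains it with a decoder that never looks at the past.

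We have not determined the exponent of the probability of falling short of a target below $\Pi$. Our scheme relies on a guess that is right with only polynomially small probability, so it does not apply to that question. The exponent under the noisy disclosure of \cite{sc} is also left open.

\end{document}
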